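# Empirical Dynamic Programming at Long Horizons: Average-Cost Limit Theorems and an Exponential Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sample average approximation (SAA) of compact Lipschitz control models when the discount factor $\gamma$ tends to one with the sample size $N$, or equals one. If the population relative value functions are uniformly Hölder and the optimal steady state is unique, the normalized SAA optimal value satisfies a central limit theorem with no restriction on the horizon $H=(1-\gamma)^{-1}$. For uniformly ergodic models with several optimal steady states, we identify the limit law whenever $N^{1/2}/H$ has a finite limit.

Value functions and policies behave differently. For uniformly ergodic models with finitely many controls, bounded transition densities and nonsingular dynamics, we prove a first-order expansion of the SAA relative value function for $H\le e^{cN}$. It gives a functional central limit theorem when ties have probability zero. The exponential order cannot be improved in this class. Suitably stopped value iteration satisfies the expansion at every horizon under uniform ergodicity alone. So does the exact SAA solution for a class of nonconvex problems on tori with quadratic control cost.

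**Key words.** empirical dynamic programming; sample average approximation; average cost; vanishing discount; central limit theorem; matrix concentration

## 1 Introduction

Empirical dynamic programming (DP) solves a control problem after replacing the noise law $P$ by the empirical law $P_N$ of $N$ observations. For a fixed discount factor, Chen, Isik and Milz [3] prove the central limit theorem (CLT)
$$
N^{1/2}(\hat V_\gamma-V_\gamma)\rightsquigarrow (I-\gamma\mathcal L)^{-1}\mathfrak H
$$
under a uniqueness condition and an empirical linearization condition. Here $\mathcal L$ is the optimal transition operator and $\mathfrak H$ is Gaussian. They suggest that the normalized limiting variance may converge as $\gamma\uparrow1$, and leave the connection with average-cost control open.

The underlying statistical question is whether the approximation survives when the horizon $H$ is large compared with $N$. A theorem for fixed $\gamma$ cannot answer it, because the resolvent has norm $H$ and multiplies the remainder.

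The usual way to remove this factor is an ergodicity assumption, but the SAA model need not inherit one. For example, let $x_{t+1}=x_t+\xi_t$ on the circle, with uniform noise. The population states are independent. Under $P_N$, the laws started from two generic points are mutually singular at all times.

We separate the level of the value function from its shape by writing $V_\gamma=Hg_\gamma+h_\gamma$, where $h_\gamma$ vanishes at a reference state. The level can be studied without any mixing in the SAA model. Its error lies between two averages of a static empirical process, taken over occupation measures that approach the optimal steady states.

The shape $h_\gamma$ determines the policy and is more delicate. The increments of SAA value iteration satisfy
$$
D_{s+1}=\gamma\hat{\mathcal A}^{\pi_s}D_s,
$$
where both the transition operator and the decision rules $\pi_s$ depend on the sample. For nonsingular dynamics, the atomic SAA kernel is close in $L^p$ to the population kernel, simultaneously on all functions resolved at scale $e^{-cN}$. Value iteration needs order $N$ steps to create finer structure, and by then its increments are exponentially small.

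Below that scale, the SAA chain can split into closed classes whose average costs differ by exponentially small amounts. A sufficiently patient controller then pays to move between classes that do not exist in the population model.

### 1.1 Contributions

All results concern the compact Lipschitz models of [3], in any dimension. None assumes an empirical linearization condition.

1. **Optimal values.** With uniformly Hölder relative values and a unique optimal steady state, we prove a CLT along every sequence $\gamma_N\to1$, including the average-cost problem (Theorem 2.1). The variance limits suggested in [3] hold under the same assumptions. Under uniform ergodicity, Theorem 2.3 allows several optimal steady states when $N^{1/2}/H$ has a finite limit.

2. **The exponential threshold.** For uniformly ergodic models with finitely many controls, bounded densities and nonsingular dynamics, the SAA relative value function has a first-order expansion for $H\le e^{cN}$ (Theorem 3.2). In the same class it can be inconsistent for $H\ge e^{11N}$. After adding a compact set of reset controls to this example, the SAA policy passes from optimal to inconsistent between these horizons (Theorem 3.4).

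3. **Value functions at every horizon.** Under uniform ergodicity, stopped value iteration satisfies the expansion for all $\gamma\le1$ (Theorem 3.1). For smooth nonsingular systems on a torus, with quadratic control cost and a noise density bounded above and below, the exact SAA solution satisfies a functional CLT off a null set along every sequence $\gamma_N\to1$ (Theorem 4.1).

### 1.2 Related literature

**Limit theorems for SAA.** The static theory is due to Shapiro [13]. Finite-horizon CLTs are proved in [11], and discounted CLTs in [3, 14]. These limit theorems hold the horizon or discount factor fixed. Javeed and Milz [7] bound the sampling error when the time step of a diffusion model is refined.

**Average-cost models.** Kara, Raginsky and Yüksel [8] prove consistency under model approximation. Zhou, Song and Yüksel [17] bound the loss from estimating the model or the noise law under minorization or Wasserstein regularity conditions. Zurek and Chen [18] obtain sharp sample complexity bounds for finite models with independent samples at each state-control pair. Here the state space may be continuous and one sample drives all transitions.

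**Methods.** Occupation measures, span contraction and residual bounds are classical [5, 6, 12]. We use the stability bounds of [2, 4]. The exponential scale comes from the mechanism of the Alon–Roichman theorem [1], in its proof by matrix concentration [9]. We combine it with an $L^p$ contraction argument that tolerates sample-dependent policies. Section 4 uses the argument behind Mather's Lipschitz graph theorem [10].

### 1.3 Outline

Section 2 treats optimal values, and Section 3 treats value functions and policies. Sections 4 and 5 give applications. The appendices contain the proofs for Sections 2 and 3.

## 2 Optimal values at long horizons

### 2.1 Model assumptions and DP operators

The state follows $x_{t+1}=F(x_t,u_t,\xi_t)$ and the stage cost is $f(x_t,u_t,\xi_t)$. The $\xi_t$ are i.i.d. with law $P$ on $\Xi$. Policies are measurable and nonanticipative, and may be randomized. We write $z=(x,u)\in\mathcal Z=\mathcal X\times\mathcal U$, denote integrals by $P\phi$ or $\mu(\phi)$, and set $\operatorname{sp}W=\sup W-\inf W$. Norms of functions without a subscript are supremum norms.

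**Assumption 1** (Compact Lipschitz model). The sets $\mathcal X,\mathcal U,\Xi$ are compact subsets of Euclidean spaces. The maps $f$ and $F$ are continuous and are $K(\xi)$-Lipschitz in $z$, where $PK^2<\infty$.

For $\gamma\in(0,1]$, define
$$
\mathcal AW(z)=P[W(F(z,\cdot))],\qquad \mathcal Q_\gamma W=Pf+\gamma\mathcal AW,\qquad \mathcal T_\gamma W(x)=\min_u\mathcal Q_\gamma W(x,u).
$$
A Borel selector of this minimum is called *greedy*. A hat means that $P$ is replaced by the empirical law $P_N$ of an i.i.d. sample.

Fix a reference state $x_\circ$. For $\gamma<1$, let $V_\gamma$ be the discounted value function and set
$$
v_\gamma=(1-\gamma)V_\gamma,\qquad g_\gamma=v_\gamma(x_\circ),\qquad h_\gamma=V_\gamma-V_\gamma(x_\circ).
$$
Then
$$
g_\gamma+h_\gamma=\mathcal T_\gamma h_\gamma,\qquad v_\gamma=g_\gamma+(1-\gamma)h_\gamma. \tag{2.1}
$$
The *normalized cost* of a policy is $1-\gamma$ times its discounted cost if $\gamma<1$. For $\gamma=1$ it is the upper limit of its expected average costs, and $v_1$ is the corresponding optimal value.

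**Assumption 2** (Hölder relative values). The functions $h_\gamma$, $\gamma<1$, have a common Hölder exponent and constant.

Under Assumption 2, every limit point of $(g_\gamma,h_\gamma)$ as $\gamma\uparrow1$ satisfies (2.1) with $\gamma=1$; see Lemma A.1(b) for the second identity. We fix one and call it $(g_1,h_1)$.

A *rule* $\pi$ is a stochastic kernel from $\mathcal X$ to $\mathcal U$. We set $\mathcal A^\pi W(x)=\int\mathcal AW(x,u)\,\pi(du\mid x)$.

**Assumption 3** (Uniform ergodicity). There are $C_0\ge1$ and $\rho\in(0,1)$ such that
$$
\operatorname{sp}(\mathcal A^{\pi_1}\cdots\mathcal A^{\pi_t}W)\le C_0\rho^t\operatorname{sp}W
$$
for all $t$, all rules and all bounded Borel $W$.

This holds if all transition laws dominate one nonzero measure. It implies Assumption 2 and the uniqueness of $h_1$ (Lemma A.2). Both assumptions concern only the population model.

Define
$$
\Delta_\gamma=\mathcal Q_\gamma h_\gamma-g_\gamma-h_\gamma\ge0,\qquad \Phi_\gamma=f+\gamma h_\gamma\circ F .
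$$
Throughout, $(\gamma_N)$ is a deterministic sequence in $(0,1]$, $H_N=(1-\gamma_N)^{-1}$, and
$$
Y_N(z)=N^{1/2}(P_N-P)\Phi_{\gamma_N}(z,\cdot).
$$
Let $\mathfrak Y$ be the centered Gaussian element of $C(\mathcal Z)$ with covariance $\operatorname{Cov}_P(\Phi_1(z,\cdot),\Phi_1(z',\cdot))$. Stochastic limits are understood in outer probability where necessary.

A probability measure $\mu$ on $\mathcal Z$ is a *steady state* if $\mu(\mathcal AW)=\mu(W)$ for all $W\in C(\mathcal X)$. Its cost is then $\mu(Pf)=g_1+\mu(\Delta_1)$. The optimal steady states form the nonempty compact set
$$
\mathcal M=\{\mu\text{ a steady state}:\mu(\Delta_1)=0\},
$$
which does not depend on the choice of $h_1$.

### 2.2 A CLT with no restriction on the horizon

Call $(x,f(z,\cdot),F(z,\cdot))$ the *outcome* of $z=(x,u)$. As in [3], we need not distinguish controls with the same outcome.

**Assumption 4** (Unique optimal steady state). All $\mu\in\mathcal M$ induce the same law of the outcome.

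For $\mu\in\mathcal M$, put
$$
\psi(\xi)=\int\Phi_1(z,\xi)\,\mu(dz),\qquad \sigma^2=\operatorname{Var}_P\psi,\qquad \tau^2=\int\operatorname{Var}_P\Phi_1(z,\cdot)\,\mu(dz).
$$

**Theorem 2.1.** Suppose that Assumptions 1, 2 and 4 hold and that $\gamma_N\to1$. Then
$$
\big\|N^{1/2}(\hat v_{\gamma_N}-v_{\gamma_N})-N^{1/2}(P_N-P)\psi\big\|=o_p(1).
$$
In particular, $N^{1/2}(\hat v_{\gamma_N}(x)-v_{\gamma_N}(x))\rightsquigarrow\mathcal N(0,\sigma^2)$ for every $x$.

The choice $\gamma_N=1$ gives the average-cost CLT. No mixing rate is needed, and the SAA average-cost equation is not assumed to have a solution. If $\sigma^2>0$, solving the SAA problem on a fixed number of equal, disjoint batches gives an asymptotically exact Student interval for $v_{\gamma_N}(x)$.

We next consider the two variances compared in [3]. Fix an initial state and a greedy policy for $h_\gamma$. Let $\nu_\gamma$ and $\nu_{\gamma^2}$ be its normalized state-control occupation measures with discount factors $\gamma$ and $\gamma^2$. The formulas of [3] for empirical DP and trajectory-based SAA, which we take as definitions, are
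$$
(1-\gamma)^2\sigma^2_{\mathrm{DP},\gamma}=\operatorname{Var}_P\!\int\Phi_\gamma\,d\nu_\gamma,\qquad (1-\gamma^2)\sigma^2_{\pi^\star,\gamma}=\int\operatorname{Var}_P\Phi_\gamma\,d\nu_{\gamma^2}.
$$

**Proposition 2.2.** Under Assumptions 1, 2 and 4, these expressions converge to $\sigma^2$ and $\tau^2$, respectively, as $\gamma\uparrow1$. Moreover, $\sigma^2\le\tau^2$.

### 2.3 Several optimal steady states

For $\mu\in\mathcal M$, let $b(\mu)=\max_{\mu'\in\mathcal M}\mu'(h_1)-\mu(h_1)$. This is the additional transient cost of settling into $\mu$.

**Theorem 2.3.** Suppose that Assumptions 1 and 3 hold and that $N^{1/2}(1-\gamma_N)\to a\in[0,\infty)$. Then, for every $x$,
$$
N^{1/2}\big(\hat v_{\gamma_N}(x)-v_{\gamma_N}(x)\big)\rightsquigarrow\min_{\mu\in\mathcal M}\{\mu(\mathfrak Y)+a\,b(\mu)\}.
$$

When $H_N$ has order $N^{1/2}$, transient costs and sampling error both enter the limit. At longer horizons, only sampling error does.

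## 3 Value functions and policies

### 3.1 First-order expansions

Under Assumption 3, consider the problem with the population dynamics and the perturbed expected stage cost $Pf+N^{-1/2}Y_N$. Its DP operator is
$$
\bar{\mathcal T}W=\min_u\{\mathcal Q_{\gamma_N}W+N^{-1/2}Y_N\}.
$$
Let $\bar g_N,\bar h_N,\bar v_N$ be the solution of its version of (2.1), with $\bar h_N(x_\circ)=0$. The sample enters this problem only through $Y_N$.

**Theorem 3.1** (Stopped value iteration). Suppose that Assumptions 1 and 3 hold. For any $\gamma_N\in(0,1]$ and any integers $t_N\ge\log N/\log(1/\rho)$,
$$
\|\hat v_{\gamma_N}-\bar v_N\|+\operatorname{sp}\big(\hat{\mathcal T}_{\gamma_N}^{\,t_N}0-\bar h_N\big)=O_p(t_N^4/N).
$$

The exact SAA solution corresponds to infinitely many iterations. To control it, we use the following condition.

**Assumption 5** (Finite controls and nonsingular dynamics). The set $\mathcal U$ is finite. There are a probability measure $\lambda$ on $\mathcal X$ and constants $M\ge1$, $d_0>0$ such that:

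- (i) every ball of radius $r\le1$ centered in $\mathcal X$ has $\lambda$-measure at least $r^{d_0}/M$;
- (ii) for each $(x,u)$, the law of $F(x,u,\xi)$ under $\xi\sim P$ is at most $M\lambda$;
- (iii) for each $(u,\xi)$, the law of $F(x,u,\xi)$ under $x\sim\lambda$ is at most $M\lambda$.

The dynamics may be expanding, and optimal controls may be tied on any set.

**Theorem 3.2** (Exponentially long horizons). Suppose that Assumptions 1, 3 and 5 hold. There is $c>0$, depending on the model, such that $H_N\le e^{cN}$ implies
$$
\|\hat h_{\gamma_N}-\bar h_N\|=O_p\big((\log N)^5/N\big).
$$

### 3.2 Functional CLT

Let $\tilde h_N$ be a continuous estimator satisfying
$$
\tilde h_N(x_\circ)=0,\qquad \|\tilde h_N-\bar h_N\|=o_p(N^{-1/2}). \tag{3.1}
$$
In the setting of Theorem 3.2, one can take $\hat h_{\gamma_N}$. Under Assumptions 1 and 3 alone, one can take the normalized iterate after $\lceil(\log N)^2\rceil$ steps, at any horizon.

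Let $\pi^\star$ be greedy for $h_1$, and set $\mathcal L=\mathcal A^{\pi^\star}$ and $\mathfrak H(x)=\mathfrak Y(x,\pi^\star(x))$.

**Corollary 3.3.** Suppose that Assumptions 1 and 3 and (3.1) hold, and that $\gamma_N\to1$.

(a) Every stationary policy minimizing $\hat{\mathcal Q}_{\gamma_N}\tilde h_N$ has population normalized cost $v_{\gamma_N}+O_p(N^{-1/2})$, uniformly in the initial state.

(b) Let $B$ be a Borel set with $x_\circ\notin B$ and $P\{F(z,\xi)\in B\}=0$ for all $z$. Suppose that, at each $x\notin B$, all controls with $\Delta_1(x,u)=0$ have the same outcome. Then, for every compact $\mathcal C\subset\mathcal X\setminus B$,
$$
N^{1/2}(\tilde h_N-h_{\gamma_N})\rightsquigarrow\mathfrak G:=\sum_{t\ge0}\big(\mathcal L^t\mathfrak H-\mathcal L^t\mathfrak H(x_\circ)\big)\quad\text{in }C(\mathcal C).
$$

The process $\mathfrak G$ is Gaussian and solves the Poisson equation $\mathfrak G-\mathcal L\mathfrak G=\mathfrak H$ up to an additive constant. If optimal outcomes are unique everywhere, we may take $\mathcal C=\mathcal X$.

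### 3.3 Sharpness of the exponential order

**Theorem 3.4.** There is a model with $\mathcal X,\mathcal U,\Xi\subset\mathbb R$ that satisfies Assumptions 1–4 and has the following properties. The law of the next state does not depend on the state or control, and every control $u\ne0$ costs one unit more than $u=0$.

(a) For some $c>0$, if $H_N\le e^{cN}$, then $u\equiv0$ is the unique SAA optimal stationary policy with probability tending to one.

(b) If $e^{11N}\le H<\infty$, then for every sample, every SAA optimal stationary policy has population average cost at least $g_1+1-2^{-N}$.

(c) The submodel with control set $\{0\}$ also satisfies Assumption 5. In this submodel, $\operatorname{sp}(\hat h_\gamma-h_\gamma)\ge1/2$ for every sample whenever $e^{11N}\le H<\infty$.

Part (c) shows that the horizon in Theorem 3.2 is sharp up to the constant in the exponent. In part (b), Theorem 2.1 still applies. Thus the normalized SAA optimal value can be accurate to order $N^{-1/2}$ while the policy attaining it uses a dominated control at nearly every state.

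## 4 Application to nonlinear systems with additive noise

Let $\mathcal X=\Xi=\mathbb R^k/\mathbb Z^k$, embedded in Euclidean space, and let $\lambda$ be Lebesgue measure. Suppose that the noise density is bounded above and away from zero. Assumption 3 then holds for all dynamics with additive noise.

First let $\mathcal U$ be finite and $F(x,u,\xi)=\varphi_u(x)+\xi$, where each $\varphi_u$ is a $C^1$ local diffeomorphism. The change-of-variables formula gives Assumption 5. Theorem 3.2 therefore covers these switched systems with any Lipschitz cost.

For continuous controls, consider
$$
\mathcal U=[-\tfrac12,\tfrac12]^k,\qquad F(x,u,\xi)=\varphi(x)+u+\xi,\qquad f(x,u)=f_0(x)+\tfrac12|u|^2, \tag{4.1}
$$
where $\varphi$ is a $C^2$ local diffeomorphism and $f_0$ is $C^2$. We assume no convexity, contraction or uniqueness.

**Theorem 4.1.** In model (4.1), the SAA equation $\hat g+\hat h=\hat{\mathcal T}_\gamma\hat h$, $\hat h(x_\circ)=0$, has a continuous solution for every $\gamma\le1$. For any $\gamma_N\in(0,1]$ and any choice of solutions,
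$$
\|\hat h-\bar h_N\|=O_p\big((\log N)^4/N\big).
$$
Assumption 4 holds. There is also a Lebesgue null set $B$ such that Corollary 3.3(b) applies to $\hat h$ whenever $\gamma_N\to1$ and $x_\circ\notin B$.

*Proof.* Lift functions periodically to $\mathbb R^k$. For continuous $W$,
$$
\hat{\mathcal T}_\gamma W=f_0+(\mathcal S\phi)\circ\varphi,\qquad \phi(y)=\gamma P_N[W(y+\cdot)],\qquad \mathcal S\phi(w)=\min_y\{\phi(y)+\tfrac12|y-w|^2\}.
$$
The function $\mathcal S\phi$ is $\sqrt k$-Lipschitz, and $\mathcal S\phi(w)-|w|^2/2$ is concave. Hence every function in the range of $\hat{\mathcal T}_\gamma$ is Lipschitz and semiconcave, with constants independent of $W$, $\gamma$ and the sample. Letting $\gamma\uparrow1$ and applying the Arzelà–Ascoli theorem gives a solution for $\gamma=1$.

Now let $W$ be a value iterate or $\hat h$. Then $\phi$ is uniformly semiconcave. If $y$ attains $\mathcal S\phi(w)$, minimality gives a quadratic lower bound for $\phi$ at $y$, and semiconcavity gives a quadratic upper bound. Their linear terms must agree. With $q=w-y$, we obtain
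$$
|\phi(y')-\phi(y)-\langle q,y'-y\rangle|\le C|y'-y|^2\quad\text{for all }y'.
$$
Take two such pairs $(w_i,y_i)$. Estimating $\phi(y_2+e)-\phi(y_2)$ from each of them, for $|e|=|y_1-y_2|$, gives $|q_1-q_2|\le6C|y_1-y_2|$. If $y_1=y_2$, both $q_i$ equal the gradient there.

Thus $w$ is a Lipschitz function of its minimizer $y$, and the set of $w$ with a minimizer in a Borel set $E$ has measure at most $C\lambda(E)$. Since $\varphi$ is a local diffeomorphism, every greedy selector $\pi$ makes $x\mapsto\varphi(x)+\pi(x)$ send $\lambda$ to a measure at most $C\lambda$.

Apply Lemma B.1 with $G(x,u)=\varphi(x)+u$, $R(y,\xi)=y+\xi$, $\lambda'=\lambda$ and $D_s=\hat h-\hat{\mathcal T}_{\gamma_N}^s0$. The required recursion follows from Lemma A.1(c). With probability tending to one, $\operatorname{sp}D_s\le C/N$ for $s=\lceil C_1\log N\rceil$ and $C_1$ large. Theorem 3.1 gives the asserted bound.

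Finally, use the population function $\phi(y)=P[h_1(y+\cdot)]$. Wherever $\mathcal S\phi$ is differentiable, its minimizer is unique and equals $w-\nabla\mathcal S\phi(w)$. By Rademacher's theorem, the optimal control is unique outside a null set $B$. Every steady state has an absolutely continuous state marginal, so each $\mu\in\mathcal M$ uses this control almost surely. Assumption 3 then makes $\mu$ unique. ∎

## 5 Application to inventory control

In the inventory model of [3], the demand $D$ has a density and a strictly increasing distribution function on $[0,\bar D]$. The state lies in $[\underline x,\bar x]\supset[-\bar D,\bar D]$ and the target in $[0,\bar x]$. With $y=\max\{x,u\}$,
$$
F=y-D,\qquad f=c_o(y-x)+\ell(y,D),\qquad \ell(y,D)=c_b[D-y]_++c_h[y-D]_+ .
$$
Assume $c_b>c_o\ge0$ and $c_h>0$. Let $s$ be the $c_b/(c_b+c_h)$ quantile of $D$.

**Proposition 5.1.** Theorem 2.1 holds in this model, with $\sigma^2=\operatorname{Var}(c_oD+\ell(s,D))$.

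*Proof.* Assumption 1 holds, and for each $\gamma<1$ a base-stock policy with a nonnegative level is optimal [3]. Run it from two states with the same demands. The distance between the states never increases, and the post-order levels agree once cumulative demand exceeds $\bar x$. This time has finite mean and does not depend on $\gamma$. Hence the $h_\gamma$ are uniformly Lipschitz.

Every steady state has mean order $\mathbb ED$, so its cost is $c_o\mathbb ED+\int\mathbb E\ell(y,D)\,d\mu$. This is minimal exactly when $y=s$ almost surely, in which case $x$ has the law of $s-D$. Assumption 4 follows. Finally, $\Delta_1=0$ gives $h_1(x)=-c_ox+\text{const}$ almost surely under this law, which identifies $\psi$ up to a constant. ∎

## 6 Discussion

Under our assumptions, long horizons leave the limit theory for the normalized optimal value intact. They can invalidate the exact SAA value function and policy, even when the population states are independent. In uniformly ergodic models, stopping value iteration early avoids this failure.

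We have not determined the best constant in the exponential threshold, or the threshold for exact SAA solutions with general controls and singular dynamics. Under Assumptions 1 and 3 alone, (B.3) and (B.4) give (3.1) for the exact solution when $H_N=o(N^{1/2}/(\log N)^4)$.

## Appendix A. Preliminaries and proofs for Section 2

Constants $C,c>0$ depend only on the model. Put $\Lambda=2+PK$ and $\Omega_N=\{P_NK\le PK+1\}$. The probability of $\Omega_N$ tends to one. Let $W_s=\mathcal T_\gamma^s0$ and $\hat W_s=\hat{\mathcal T}_\gamma^s0$. The bound $\operatorname{Lip}(\hat{\mathcal T}_\gamma W)\le P_NK\,(1+\operatorname{Lip}W)$ and its population version give
$$
\operatorname{Lip}W_s\le\Lambda^s,\qquad \operatorname{Lip}\hat W_s\le\Lambda^s\ \text{ on }\Omega_N. \tag{A.1}
$$

**Lemma A.1.** Fix any noise law, with transition operator $\mathcal B$, a continuous expected stage cost $\mathsf c$, and $\gamma\le1$. Let $\mathcal T'W=\min_u(\mathsf c+\gamma\mathcal BW)$, and let $v'$ be the normalized optimal value.

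(a) For each policy and initial state $x$, there is a probability measure $\nu$ on $\mathcal Z$ such that the normalized cost is $\nu(\mathsf c)$ and
$$
\nu(W-\gamma\mathcal BW)=(1-\gamma)W(x)\quad\text{for all }W\in C(\mathcal X). \tag{A.2}
$$
It is carried by every closed set in which the state-control process stays.

(b) For continuous $W$, $\ \min(\mathcal T'W-W)\le v'-(1-\gamma)W\le\max(\mathcal T'W-W)$.

(c) For continuous $W,W'$, we have $\mathcal T'W-\mathcal T'W'=\gamma\mathcal B^\pi(W-W')$ for a rule $\pi$ that mixes greedy selectors for $W$ and $W'$.

*Proof.* For (a), use the normalized discounted occupation measure if $\gamma<1$. If $\gamma=1$, use a weak limit of time-averaged laws along a subsequence attaining the upper limit of the cost. Telescoping gives (A.2).

It follows that $\nu(\mathsf c)=(1-\gamma)W(x)+\nu(\mathsf c+\gamma\mathcal BW-W)$. The last integrand is at least $\mathcal T'W-W$, with equality under a greedy policy. This proves (b).

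If $\pi_1,\pi_2$ are greedy for $W,W'$, then
$$
\gamma\mathcal B^{\pi_1}(W-W')\le\mathcal T'W-\mathcal T'W'\le\gamma\mathcal B^{\pi_2}(W-W').
$$
A state-dependent mixture gives (c). ∎

Under Assumption 3, define
$$
|W|_*=\sup_{t\ge0}\ \sup_{\pi_1,\dots,\pi_t}\rho^{-t}\operatorname{sp}(\mathcal A^{\pi_1}\cdots\mathcal A^{\pi_t}W).
$$
Then $\operatorname{sp}W\le|W|_*\le C_0\operatorname{sp}W$ and $|\mathcal A^\pi W|_*\le\rho|W|_*$.

**Lemma A.2.** Let Assumptions 1 and 3 hold, and take $\mathcal B=\mathcal A$ in Lemma A.1. Then $\mathcal T'$ is a $\rho$-contraction for $|\cdot|_*$. The equation $g+h=\mathcal T'h$ has a unique continuous solution with $h(x_\circ)=0$, and
$$
\operatorname{sp}(h-(\mathcal T')^s0)\le C\rho^s\operatorname{sp}(\mathcal T'0).
$$
Moreover, Assumption 2 holds and $h_\gamma\to h_1$ uniformly as $\gamma\uparrow1$.

*Proof.* Apply Lemma A.1(c) and the contraction principle on $C(\mathcal X)$ modulo constants. By (A.1),
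$$
|h_\gamma(x)-h_\gamma(x')|\le C\rho^s+\Lambda^s|x-x'|\quad\text{for all }s.
$$
Choosing $(\rho/\Lambda)^s$ comparable to $|x-x'|$ gives a common Hölder bound. Compactness and uniqueness give the convergence. ∎

**Lemma A.3.** Let Assumptions 1 and 2 hold. If $\gamma_N\to1$ and $h_{\gamma_N}\to h$ uniformly, then
$$
\|Y_N-N^{1/2}(P_N-P)(f+h\circ F)\|=o_p(1),
$$
and both processes converge weakly in $C(\mathcal Z)$ to a centered Gaussian element.

*Proof.* For $W$ with finite $\beta$-Hölder norm $\|W\|_\beta$,
$$
|W(F(z,\xi))-W(F(z',\xi))|\le\|W\|_\beta K(\xi)^\beta|z-z'|^\beta .
$$
The classes indexed by $z$ therefore have polynomial $L^2(P)$ bracketing numbers. A class with finite bracketing integral is Donsker, and that integral bounds the expected supremum of its empirical process up to a constant [16, Theorem 19.5 and Corollary 19.35]. This gives the Gaussian limit for $f+h\circ F$, and
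$$
\mathbb E\|N^{1/2}(\hat{\mathcal A}-\mathcal A)W\|\le C_\beta\|W\|_\beta .
$$
Take $\beta$ smaller than the exponent in Assumption 2. By interpolation, $\|\gamma_Nh_{\gamma_N}-h\|_\beta\to0$. ∎

**Lemma A.4.** Let Assumptions 1, 2 and 4 hold, let $h$ be a continuous solution of $g_1+h=\mathcal T_1h$, and let $\mu\in\mathcal M$. Then $(h-h_1)\circ F$ is constant $\mu\otimes P$-almost surely.

*Proof.* Set $w=h-h_1$. The slack functions of both solutions vanish $\mu$-almost surely, so $\mathcal Aw=w$ almost surely. Stationarity applied to $w^2$ gives
$$
\iint\big(w(F(z,\xi))-w(x)\big)^2\,dP\,d\mu=\mu(\mathcal A(w^2))-\mu(w^2)=0.
$$
Consequently $e^w\mu/\mu(e^w)$ is also an optimal steady state. By Assumption 4 it has the same state marginal as $\mu$. Thus $w$, and hence $w\circ F$, is almost surely constant. ∎

**Proof of Theorem 2.1.** It suffices to work along subsequences on which $(g_{\gamma_N},h_{\gamma_N})$ converges to a solution $(g_1,h)$ of the average-cost equation. Write $\gamma=\gamma_N$. Since
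$$
P_Nf+\gamma\hat{\mathcal A}h_\gamma=g_\gamma+h_\gamma+\Delta_\gamma+N^{-1/2}Y_N,
$$
equation (A.2) shows that every SAA occupation measure from $x$ satisfies
$$
\nu(P_Nf)=v_\gamma(x)+\nu(\Delta_\gamma)+N^{-1/2}\nu(Y_N).
$$
Let $\nu'$ be the SAA occupation measure of a population greedy policy, so that $\nu'(\Delta_\gamma)=0$. Let $\nu''$ be that of an $N^{-1}$-optimal SAA policy. Then
$$
\nu''(Y_N)-N^{-1/2}\le N^{1/2}(\hat v_\gamma(x)-v_\gamma(x))\le\nu'(Y_N), \tag{A.3}
$$
and $\nu''(\Delta_\gamma)\le2N^{-1/2}\|Y_N\|+N^{-1}$.

Consider any sequence of empirical laws converging weakly to $P$, and any sequence of initial states. Compactness and joint continuity give $N^{-1/2}\|Y_N\|\to0$ and $\|\hat{\mathcal A}W-\mathcal AW\|\to0$ for each continuous $W$. By (A.2), every limit point of $\nu'$ or $\nu''$ is a steady state. It integrates the slack function of $h$ to zero, so it belongs to $\mathcal M$.

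Hence the Wasserstein distances of $\nu'$ and $\nu''$ from $\mathcal M$ are $o_p(1)$, uniformly in $x$. By Lemma A.3, $(Y_N)$ is tight in $C(\mathcal Z)$. By Assumption 4, $\mu(Y_N)$ is the same for all $\mu\in\mathcal M$. Both outer terms in (A.3) therefore equal $\mu(Y_N)+o_p(1)$, uniformly in $x$. Lemmas A.3 and A.4 give $\mu(Y_N)=N^{1/2}(P_N-P)\psi+o_p(1)$. ∎

**Proof of Proposition 2.2.** Pass to a subsequence on which $h_\gamma\to h$ and both occupation measures converge. They are carried by $\{\Delta_\gamma=0\}$, so (A.2) places their limits in $\mathcal M$. Also, $\Phi_\gamma\to f+h\circ F$ uniformly. Assumption 4 and Lemma A.4 identify the limits as $\sigma^2$ and $\tau^2$. Jensen's inequality gives $\sigma^2\le\tau^2$. ∎

**Proof of Theorem 2.3.** By Theorem 3.1, whose proof does not use the present theorem, we may replace $\hat v_{\gamma_N}$ by $\bar v_N$.

Let $y_N\to y$ in $C(\mathcal Z)$ be deterministic. Let $v_N'$ be the normalized value for the population dynamics and cost $Pf+N^{-1/2}y_N$. Put $a_N=N^{1/2}(1-\gamma_N)$. The identity $Pf=g_1+\Delta_1+h_1-\mathcal Ah_1$ and (A.2) give
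$$
N^{1/2}(v_N'(x)-g_1)=\inf_\nu\big\{N^{1/2}\nu(\Delta_1)+\nu(y_N)+a_N\big(h_1(x)-\nu(\mathcal Ah_1)\big)\big\},
$$
where $\nu$ ranges over population occupation measures from $x$. We claim that this converges to
$$
ah_1(x)+\min_{\mu\in\mathcal M}\{\mu(y)-a\mu(h_1)\}. \tag{A.4}
$$

For the upper bound, disintegrate $\mu\in\mathcal M$ into its state marginal and a rule. Modify the rule on a null set so that it always selects zeros of $\Delta_1$. The state marginal is invariant under this rule. By Assumption 3, the occupation measures of the rule converge to $\mu$, and each satisfies $\nu(\Delta_1)=0$.

For the lower bound, near-minimizers satisfy $\nu(\Delta_1)=O(N^{-1/2})$, so their limit points lie in $\mathcal M$. Dropping the nonnegative first term proves the claim.

Subtract the case $y_N=0$ from (A.4). Since $Y_N\rightsquigarrow\mathfrak Y$, the extended continuous mapping theorem [16, Theorem 18.11] completes the proof. ∎

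## Appendix B. Proofs for Section 3

We use two published inequalities.

**Stability** [2, Corollary 8]. Let $\phi:\Xi\to[-b,b]$ depend measurably on the sample. Suppose that replacing one observation changes $\phi$ by at most $\beta$ in supremum norm. For $N\ge2$ and $\delta\le1/e$, with probability at least $1-\delta$,
$$
|(P_N-P)\phi|\le C\Big(\beta\log N\log(1/\delta)+b\sqrt{\log(1/\delta)/N}\Big). \tag{B.1}
$$

**Matrix Bernstein inequality** [15, Theorem 1.6]. Let $X_i$ be independent centered $d_1\times d_2$ matrices with operator norm at most $b$. For $0<\eta\le b$,
$$
\Pr\Big\{\Big\|N^{-1}\sum_{i\le N}X_i\Big\|_{\mathrm{op}}\ge\eta\Big\}\le(d_1+d_2)e^{-3N\eta^2/(8b^2)}. \tag{B.2}
$$

### B.1 Proof of Theorem 3.1

Write $\gamma=\gamma_N$, $t=t_N$ and $r=t^4/N$, and omit $\gamma$ from the operators. Lemma A.2 gives $\operatorname{sp}W_s\le C$ and $\operatorname{sp}(W_s-h_\gamma)\le C\rho^s$.

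Choose a net of $\mathcal Z$ with mesh $\Lambda^{-t-1}/N$. It has at most $e^{Ct}$ points, because $\log N\le Ct$. On $\Omega_N$, (A.1) shows that replacing $\mathcal Z$ by this net changes the empirical suprema below by at most $C/N$. The following estimates hold on events whose probabilities tend to one.

Hoeffding's inequality and a union bound give
$$
\max_{s\le t}\|(\hat{\mathcal Q}-\mathcal Q)W_s\|\le C\sqrt{t/N}.
$$
Since $\hat{\mathcal T}$ is nonexpansive, $\max_{s\le t}\|\hat W_s-W_s\|\le b:=Ct^{3/2}N^{-1/2}$.

Replacing one observation changes $\hat{\mathcal T}W$ by at most $2(\|f\|+\|W\|)/N$. As $\|\hat W_s\|\le s\|f\|$, it changes $\hat W_s$ by at most $Ct^2/N$, for every sample and every $s\le t$.

For each $s\le t$ and each net point $z$, apply (B.1) to $(\hat W_s-W_s)(F(z,\cdot))$ truncated to $[-b,b]$. Take $\log(1/\delta)$ to be a sufficiently large multiple of $t$. The truncation is inactive on the preceding event, so a union bound gives
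$$
\max_{s\le t}\|(\hat{\mathcal A}-\mathcal A)(\hat W_s-W_s)\|\le Cr.
$$

For every $W$,
$$
\hat{\mathcal Q}W-\mathcal QW-N^{-1/2}Y_N=\gamma(\hat{\mathcal A}-\mathcal A)(W-h_\gamma).
$$
It follows that $\|\hat{\mathcal T}\hat W_s-\bar{\mathcal T}\hat W_s\|\le C(\rho^s+r)$ for $s\le t$. By Lemma A.2,
$$
|\hat W_{s+1}-\bar h_N|_*\le\rho|\hat W_s-\bar h_N|_*+C(\rho^s+r).
$$
We have $|\bar h_N|_*\le C$ because $N^{-1/2}Y_N$ is bounded. Iterating and using $\rho^t\le1/N$ yields
$$
\operatorname{sp}(\hat W_t-\bar h_N)+\operatorname{sp}(\hat W_{t+1}-\hat W_t)\le Cr. \tag{B.3}
$$

Finally, set $W=\hat W_t-\hat W_t(x_\circ)$. Then $\|W-\bar h_N\|\le Cr$ and $\|\hat{\mathcal T}W-\bar{\mathcal T}W\|\le Cr$. Therefore $\|\hat{\mathcal T}W-W-\bar g_N\|\le Cr$, and Lemma A.1(b) gives $\|\hat v_\gamma-\bar v_N\|\le Cr$. ∎

### B.2 Contraction down to exponentially small scales

We formulate the main estimate for a post-decision state, so that it also covers Section 4. Suppose that $F(z,\xi)=R(G(z),\xi)$. Here $G$ maps $\mathcal Z$ continuously into a compact Euclidean set $\mathcal Y$, and $R$ is continuous and $K(\xi)$-Lipschitz in its first argument.

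Let $\lambda$ satisfy Assumption 5(i), and let $\lambda'$ be a probability measure on $\mathcal Y$. Suppose that the law of $R(y,\xi)$ is at most $M\lambda$ in both of the following cases:

- $y$ is fixed and $\xi\sim P$;
- $\xi$ is fixed and $y\sim\lambda'$.

Call a rule $\pi$ *nonsingular* if the law of $G(x,u)$ under $\lambda(dx)\pi(du\mid x)$ is at most $M\lambda'$.

**Lemma B.1.** In this setting, let Assumptions 1 and 3 hold. There are $c>0$, $\theta<1$ and events of probability tending to one on which the following is true. Let $\gamma\le1$ and $L>0$, and suppose that
$$
\operatorname{sp}D_0\le L,\qquad\operatorname{Lip}D_s\le L\Lambda^s,\qquad D_{s+1}=\gamma\hat{\mathcal A}^{\pi_s}D_s+\text{const}
$$
for nonsingular rules $\pi_s$. Then $\operatorname{sp}D_s\le CL\theta^s$ for all $s\le cN$. The functions and rules may depend arbitrarily on the sample.

*Proof.* Fix $\rho_1\in(\rho,1)$, and choose $p\ge2$ so large that
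$$
\theta:=(\rho_1^p\Lambda^{d_0})^{1/(p+d_0)}<1.
$$
Set $\kappa=2C_0M/\rho$. Choose $\eta\in(0,1)$ with $\rho+2\kappa M\eta^{2/p}\le\rho_1$.

*Step 1: an operator bound.* Let $\mathcal EW(y)=(P_N-P)W(R(y,\cdot))$. Partition $\mathcal X$ and $\mathcal Y$ into at most $C\varepsilon^{-C}$ Borel cells of diameter at most $\varepsilon=e^{-c_1N}$. Let $\Pi$ and $\Pi'$ be the conditional expectations onto these partitions under $\lambda$ and $\lambda'$.

Composition with $R(\cdot,\xi)$ has norm at most $\sqrt M$ from $L^2(\lambda)$ to $L^2(\lambda')$. In orthonormal bases of cell indicators, $\Pi'\mathcal E\Pi$ is therefore an average of independent centered matrices of norm at most $2\sqrt M$. If $c_1$ is small enough, (B.2) shows that its $L^2$ operator norm is at most $\eta$ with probability tending to one. We work on the intersection of this event with $\Omega_N$.

Both $\mathcal E$ and $\Pi'\mathcal E\Pi$ have norm at most $2$ from $L^\infty(\lambda)$ to $L^\infty(\lambda')$. By the Riesz–Thorin theorem, the $L^p$ operator norm of $\Pi'\mathcal E\Pi$ is at most $2\eta^{2/p}$. Moreover,
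$$
\mathcal EW-\Pi'\mathcal E\Pi W=(I-\Pi')\mathcal EW+\Pi'\mathcal E(I-\Pi)W,
$$
and $\operatorname{Lip}\mathcal EW\le2\Lambda\operatorname{Lip}W$. Thus
$$
\|\mathcal EW\|_{L^p(\lambda')}\le2\eta^{2/p}\|W\|_p+C\varepsilon\operatorname{Lip}W,
$$
where $\|\cdot\|_p$ is the norm of $L^p(\lambda)$. The operator $\mathcal E$ annihilates constants. By Jensen's inequality, every nonsingular rule satisfies
$$
\|(\hat{\mathcal A}^\pi-\mathcal A^\pi)W\|_p\le2M\eta^{2/p}\min_{m\in\mathbb R}\|W-m\|_p+C\varepsilon\operatorname{Lip}W.
$$

*Step 2: a contracting seminorm.* Define
$$
[W]=\inf\{|W'|_*+\kappa\|W''\|_p:\ W=W'+W''\},
$$
where $W'$ and $W''$ are bounded and Borel. Then $\min_m\|W-m\|_p\le[W]$.

The density bound gives $\|\mathcal A^\pi W''\|\le M\|W''\|_p$, and hence $|\mathcal A^\pi W''|_*\le\rho\kappa\|W''\|_p$. Therefore $|\mathcal A^\pi W|_*\le\rho[W]$. Splitting $\hat{\mathcal A}^{\pi_s}$ into $\mathcal A^{\pi_s}$ and the remainder, Step 1 yields
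$$
[D_{s+1}]\le\rho_1[D_s]+CL\varepsilon\Lambda^s .
$$
Since $\Lambda\ge2$, we obtain $[D_s]\le CL(\rho_1^s+\varepsilon\Lambda^s)$. With $c=c_1/\log(\Lambda/\rho_1)$, this is at most $CL\rho_1^s$ for $s\le cN$.

*Step 3: return to the supremum norm.* Let $m$ minimize $\|D_s-m\|_p$, and set $S=\|D_s-m\|$. The number $m$ lies between the extremes of $D_s$, so $S\le\operatorname{sp}D_s\le L$. We have $|D_s-m|\ge S/2$ on a ball of radius $S/(2L\Lambda^s)$. Assumption 5(i) gives
$$
\frac1M\Big(\frac S2\Big)^p\Big(\frac{S}{2L\Lambda^s}\Big)^{d_0}\le(CL\rho_1^s)^p.
$$
Hence $\operatorname{sp}D_s\le2S\le CL\theta^s$. ∎

### B.3 Proof of Theorem 3.2

Take $\mathcal Y=\mathcal Z$, $G$ the identity, $R=F$, and $\lambda'$ the product of $\lambda$ with the uniform law on $\mathcal U$. After increasing $M$ to at least $|\mathcal U|$, every rule is nonsingular.

Set $D_s=\hat W_{s+1}-\hat W_s$. By Lemma A.1(c) and convergence of discounted value iteration,
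$$
\operatorname{sp}D_{s+1}\le\gamma_N\operatorname{sp}D_s,\qquad \operatorname{sp}(\hat h_{\gamma_N}-\hat W_t)\le\sum_{s\ge t}\operatorname{sp}D_s. \tag{B.4}
$$
By (A.1) and Lemma B.1, there is $c_2>0$ such that, with probability tending to one, $\operatorname{sp}D_s\le C\theta^s$ for $s\le c_2N$.

Let $t=\lceil\log N/\log(1/\rho)\rceil$ and $t'=t+\lceil\log N/\log(1/\theta)\rceil$. We split the sum in (B.4) into three ranges.

- For $t\le s<t'$, (B.3) bounds each term by $C(\log N)^4/N$.
- The terms with $t'\le s\le c_2N$ sum to at most $C/N$.
- The remaining terms sum to at most $CH_N\theta^{c_2N}$.

Combining these bounds with (B.3) proves the theorem for any $c<c_2\log(1/\theta)$. ∎

### B.4 Proof of Corollary 3.3

The function $Z_N=N^{1/2}(\bar h_N-h_{\gamma_N})$ vanishes at $x_\circ$. With $y_N=Y_N$, it is the fixed point modulo constants of
$$
\Gamma_NZ=\min_u\{N^{1/2}\Delta_{\gamma_N}+y_N+\gamma_N\mathcal AZ\}.
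$$
Put $Z_N^k=\Gamma_N^k0$. Since $\min_u\Delta_{\gamma_N}=0$, we have $\|Z_N^k\|\le k\|y_N\|$. Lemma A.2 gives
$$
\operatorname{sp}(Z_N-Z_N^k)\le C\rho^k\|y_N\|. \tag{B.5}
$$

(a) Taking $k=0$ and using Lemma A.3 and (3.1), we obtain
$$
\|\hat{\mathcal Q}_{\gamma_N}\tilde h_N-\mathcal Q_{\gamma_N}h_{\gamma_N}\|=O_p(N^{-1/2}).
$$
At every control minimizing the first function, $\Delta_{\gamma_N}$ is at most twice this error. By (A.2), the excess normalized cost of a policy is $\nu(\Delta_{\gamma_N})$. This proves (a).

(b) Let $y_N\to y$ be deterministic, where $y$ takes equal values at pairs with equal outcomes. Such functions form a closed subspace containing every $Y_N$, and hence containing $\mathfrak Y$ almost surely. Set $y^\star(x)=y(x,\pi^\star(x))$. We show by induction that
$$
Z_N^k(x_N)\to Z^k(x):=\sum_{j<k}\mathcal L^jy^\star(x)\quad\text{whenever }x_N\to x\notin B.
$$
The case $k=0$ is immediate. Suppose the claim holds for $k$, and put $\Theta_N=y_N+\gamma_N\mathcal AZ_N^k$ and $\Theta=y+\mathcal AZ^k$. Since $F(z,\xi)\notin B$ almost surely, dominated convergence gives $\Theta_N(z_N)\to\Theta(z)$ whenever $z_N\to z$.

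Let $u_N$ attain the minimum defining $Z_N^{k+1}(x_N)$, and choose $u_N'$ with $\Delta_{\gamma_N}(x_N,u_N')=0$. Then $\Delta_{\gamma_N}(x_N,u_N)=O(N^{-1/2})$ and
$$
\Theta_N(x_N,u_N)\le Z_N^{k+1}(x_N)\le\Theta_N(x_N,u_N').
$$
Both control sequences accumulate at zeros of $\Delta_1(x,\cdot)$. At every such control, $\Theta(x,\cdot)$ equals $Z^{k+1}(x)$. This completes the induction.

Convergence along all convergent sequences implies uniform convergence on $\mathcal C$. By (B.5), $Z_N$ converges uniformly on $\mathcal C$ to $\sum_j(\mathcal L^jy^\star-\mathcal L^jy^\star(x_\circ))$. The extended continuous mapping theorem, Lemma A.3 and (3.1) prove (b). ∎

### B.5 Proof of Theorem 3.4

**The model.** Let
$$
\mathcal X=\Xi=\prod_{j\ge1}\mathbb F_2^{\,2^j},
$$
and let $P$ be Haar measure. Write $x^j$ for block $j$. Listing the bits consecutively as ternary digits $0$ and $2$ identifies this group with the Cantor set. Two points first differing at digit $i$ have distance between $3^{-i}$ and $3^{1-i}$.

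Let $u^{(j)}=1+1/j$ and $\mathcal U=\{0,1\}\cup\{u^{(j)}:j\ge1\}$. For $u\in\{0,1\}$, set $F(x,u,\xi)=x+\xi$. The control $u^{(j)}$ first resets block $j$ to zero and then adds $\xi$. With $\varepsilon_j=3^{-2^{j+1}}$, define
$$
f(x,u)=\mathbf 1\{u\ne0\}-\sum_j\varepsilon_j\mathbf 1\{x^j=0\}.
$$

The map $F$ is $3$-Lipschitz in $x$ and in $\xi$. If two states first differ in block $j$, their distance is at least $\varepsilon_j$ and their costs differ by at most $2\varepsilon_j$. Replacing $u^{(j)}$ by $1$, or by $u^{(i)}$ with $i>j$, changes the next state by at most $3^{2-2^j}$ and the control by at least $1/(j(j+1))$. The control $0$ is isolated. Thus Assumption 1 holds.

The next state always has law $P$. Hence $h_\gamma=f(\cdot,0)$ up to a constant, $\operatorname{sp}h_\gamma<1/2$, and $\Delta_\gamma=\mathbf 1\{u\ne0\}$. Assumptions 2–4 follow. The submodel with control $0$ satisfies Assumption 5 with $\lambda=P$.

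**Part (a).** In the submodel, $\|\bar h_N-h_{\gamma_N}\|\le CN^{-1/2}\|Y_N\|=o_p(1)$. By Theorem 3.2, its SAA value function has span less than one with probability tending to one. On this event, $u=0$ is the unique greedy control for that function in the full model. The function therefore solves the full SAA equation.

**Parts (b) and (c).** Fix a sample and choose $j$ with $2N\le2^j<4N$. Then $3^{-8N}<\varepsilon_j\le3^{-4N}$. Let $S$ be the linear span of the $j$th blocks of the observations. We have
$$
|S|\le2^N,\qquad P\{x^j\in S\}\le2^{-N}.
$$
Let $\omega_1,\omega_2,\dots$ be independent uniform draws from the list of observed blocks. For $y\in S$, put
$$
J(y)=\varepsilon_j\sum_{t\ge1}\gamma^t\Pr\{y+\omega_1+\dots+\omega_t=0\}=\frac{\varepsilon_j}{|S|}\sum_\chi\chi(y)\frac{\gamma m_\chi}{1-\gamma m_\chi},
$$
where $\chi$ ranges over the characters of $S$ and $m_\chi=\mathbb E\chi(\omega_1)$. A nontrivial character equals $-1$ on at least one observed block, so $-1\le m_\chi\le1-2/N$. Therefore
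$$
\big|J(y)-\varepsilon_j(H-1)/|S|\big|\le N\varepsilon_j .
$$
For $H\ge e^{11N}$, this gives $J(0)>1$ and $J(0)-J(y)<1$ for all $y\in S$.

Without resets, a block starting outside $S$ never reaches zero. In the submodel, compare a state with $x^j\notin S$ to the same state with block $j$ set to zero. Their SAA values differ by at least $J(0)>1$. This proves (c).

In the full model, apart from an uncontrollable initial term, the cost attributable to block $j$ is
$$
\mathbb E\sum_{t\ge0}\gamma^t\big(\mathbf 1\{u_t=u^{(j)}\}-\gamma\varepsilon_j\mathbf 1\{x^j_{t+1}=0\}\big).
$$
Its optimal value is $-J(y)$ for an initial block $y\in S$, and $1-J(0)<0$ for $y\notin S$. To verify the Bellman equation, note that resetting gives $1-J(0)$. Not resetting gives $-J(y)<1-J(0)$ on $S$, and $\gamma(1-J(0))>1-J(0)$ off $S$.

Suppose that a policy starts with $u_0=0$ at a state with $x^j\notin S$. Its block-$j$ cost is at least $\gamma(1-J(0))$. Regard its controls as functions of the past noise. Replace the first control by $u^{(j)}$, and replace every later use of $u^{(j)}$ by $0$. The block-$j$ cost becomes $1-J(0)$, and all other costs are unchanged. This is a strict improvement.

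Every SAA optimal stationary policy therefore uses a nonzero control whenever $x^j\notin S$. In the population model these states have frequency at least $1-2^{-N}$, and each visit costs one additional unit. This proves (b). ∎
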